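\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\bP}{\overline{P}}
\newcommand{\bD}{\overline{D}}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\good}{\ind_{\mathrm{good}}}
\newcommand{\bad}{\ind_{\mathrm{bad}}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Optimal Rates for Supervised Contamination Detection\\ on a Fixed Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether a sample contains a proportion $\theta>0$ of points from a contamination distribution, when this distribution and the reference distribution are only known through training samples. Gaucher, Blanchard and Chazal gave a sufficient condition for detection by a histogram test on a fixed partition. We determine the minimax detection boundary on such a partition, up to absolute constants, as a function of the three sample sizes, the number $K$ of bins, the proportion $\theta$ and the error probability $\alpha\le1/10$.

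Let $M$ be the larger of the reference and test sample sizes. The result holds for $1/M\le\theta\le1/2$ and at most $M$ labeled contaminants. Separation is measured by a Hellinger-type signal in which bin probabilities are floored at $1/M$. When moreover $\theta\le K^{-1/2}$, we also obtain the boundary for the Hellinger distance itself. Both boundaries are attained by one permutation test, which does not use $\theta$. When every bin is well represented among the labeled contaminants and the signal is not too weak, its detection rate is free of the factor $\sqrt{K\log K}$ in the earlier bound.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A cytometrist who looks for a rare cell type in a blood sample often has annotated examples of both ordinary and rare cells. Gaucher, Blanchard and Chazal \cite{GBC} model this situation with $n^0$ reference points, $n^1$ labeled contaminants, and a test sample of size $n$ in which contaminants have proportion $\theta$. Their Estimated Density Ratio Test averages a ratio of two histograms with $K$ bins over the test sample.

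Write $t=\log(1/\alpha)$ and $u=\log(K/\alpha)$. Theorem 1 of \cite{GBC} assumes $n^1\le n^0$ and a condition on the histogram thresholds. It states that the test has level $\alpha$, and has power $1-\alpha$ when
\begin{equation}\label{eq:old}
\theta\ge C\left(\sqrt{\frac{t}{n\widehat\sigma^2}}+\sqrt{\frac{uK}{n^0\widehat\sigma^2}}+\frac{\widehat K^1}{\widehat\sigma^2}\sqrt{\frac{u}{n^1}}+\frac{\widehat K^0}{\widehat\sigma^2}\Big(\frac tn+\frac u{n^0}\Big)\right).
\end{equation}
Here $\widehat\sigma^2$ is a chi-square divergence between the thresholded histograms, and $\widehat K^0,\widehat K^1$ count thresholded bins. No lower bound accompanies \eqref{eq:old}. It therefore does not tell us how much a fine partition really costs, or how many rare cells must be annotated. This paper answers both questions.

\subsection{Related works}

For known densities, the detection of sparse mixtures is governed by the Hellinger distance; see Cai and Wu \cite{CW}. Shihab, Akter and Sharma \cite{SAS} recently applied the corresponding chi-square boundary to benchmark audits with learned scores.

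For densities known through samples, the case $\theta=1$ is called likelihood-free hypothesis testing. Gerber and Polyanskiy \cite{GP} found its sample complexity under total variation separation, and Gerber, Han and Polyanskiy \cite{GHP} studied the dependence on $\alpha$. Kumar, Pote and Scarlett \cite{KPS} treat three unequal sample sizes on a finite alphabet, at constant error probability and up to logarithmic factors.

The closest minimax study with $\theta<1$ is that of Gerber, Jiang, Polyanskiy and Sun \cite{GJPS}. They assume bounded densities, equal training sizes and separation in maximum mean discrepancy, and their upper and lower bounds differ in their dependence on $\theta$ and $\alpha$. We keep the formulation of \cite{GBC}, where the signal is weighted by the inverse reference probability and the level must hold for all pairs of densities. Our results therefore neither contain nor follow from those just cited.

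Several of our tools are borrowed. The weights of our test are those of the flattening method of Diakonikolas and Kane \cite{DK}, and the clipping of likelihood ratios goes back to Huber \cite{Huber}. Optimal tests based on a learned score appear in \cite{GHP}, and optimal permutation tests in \cite{KBW}. Our statistic is an offset Rademacher process in the sense of \cite{LRS}. The lower bounds use the second moment method with block perturbations, in the spirit of Paninski \cite{Pan}. One of them hides light bins among heavier ones, as in \cite{DK,GHP}.

\subsection{Preliminary considerations}

\paragraph{The problem} We observe independent i.i.d.\ samples $\mathbb X^0$, $\mathbb X^1$ and $\mathbb X$, of sizes $n^0$, $n^1$ and $n$, with densities $f^0$, $f^1$ and $(1-\theta)f^0+\theta f^1$. We test $H_0:\theta=0$ against $H_1:\theta>0$. A test has level $\alpha$ if its type I error is at most $\alpha$ for all $f^0,f^1$.

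The sample space is divided into $K\ge2$ fixed bins of positive volume. (A partition learned on separate data, as in \cite{GBC}, is covered by conditioning.) We denote by $p_k$ and $q_k$ the probabilities of bin $k$ under $f^0$ and $f^1$, and we set
\[
m=n\wedge n^0,\qquad M=n\vee n^0,\qquad D=K\wedge M .
\]
\emph{Throughout the paper, we assume that $\alpha\le1/10$ and $1\le n^1\le M$.} We call $\theta>0$ \emph{admissible} if $\theta\le1/2$, or if $\theta\le1$ and $n\le n^0$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

\paragraph{The signal} With the convention $0/0=0$, define
\[
\sigma_0^2(\theta)=\sum_{k\le K}\frac{(q_k-p_k)^2}{p_k+\theta q_k}
\qquad\text{and}\qquad
\sigma^2(\theta)=\sum_{k\le K}\frac{(q_k-p_k)^2}{p_k+\theta q_k+1/M}.
\]
Up to absolute constants, $\theta^2\sigma_0^2(\theta)$ is the squared Hellinger distance between $p$ and $(1-\theta)p+\theta q$. We always have $\theta^2\sigma^2(\theta)\le\theta^2\sigma_0^2(\theta)\le2\theta$. The floor $1/M$ plays the role of the threshold in $\widehat\sigma^2$, which is larger, of order $u/n^0\vee t/n$. The classical two-point argument gives a benchmark for each pair $(p,q)$.

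\begin{lemma}\label{lem:oracle}
Let $\theta\le1/2$, and let $f^0,f^1$ be constant on each bin. If a test of level $\alpha$ has power at least $1-\alpha$ at $(f^0,f^1,\theta)$, then $\theta^2\sigma_0^2(\theta)\ge ct/m$.
\end{lemma}

We call $t/m$ the oracle boundary. Our aim is to find how far above it the signal must lie when $p$ and $q$ have to be learned.

\subsection{Outline and contribution}

Sections \ref{sec:scores} and \ref{sec:test} introduce the Clipped Density Ratio Test and state our main guarantee, Theorem \ref{thm:upper}. Section \ref{sec:rate} gives a second guarantee for the same test, in a form close to \eqref{eq:old}. Section \ref{sec:lower} shows that no test improves on Theorem \ref{thm:upper} by more than an absolute constant when $1/M\le\theta\le1/2$. It also removes the floor from the signal when contamination is rare. All proofs are in the Appendix.

\section{A rate-optimal test for contamination detection}

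\subsection{Estimation of the density ratio}\label{sec:scores}

\paragraph{Splitting the samples} We call \emph{large} the larger of $\mathbb X^0$ and $\mathbb X$ (choosing $\mathbb X^0$ if $n=n^0$), and \emph{small} the other one. We hold out the first $\ell=\lfloor m/2\rfloor$ points of each, and we denote their bin indices by $Y_i$ (small sample) and $Y_i'$ (large sample).

Let $M'=M/4$. From the remaining points, we take subsamples of independent Poisson sizes, with means $M'$ in the large sample, $m/4$ in the small sample, and $n^1/4$ in $\mathbb X^1$. If too few points remain, we take them all. The bin counts $A_k$ of the first subsample define the weights
\[
w_k=(A_k+1)/M'.
\]
The other two subsamples are called \emph{guides}, since each suggests a direction in which to look for contamination.

\paragraph{Scores} For a guide with bin counts $N_k$ and Poisson mean $b\in\{m/4,n^1/4\}$, the \emph{ratio scores} are
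\[
g_\tau(k)=\min\Big\{1,\ \tau\Big(\frac{N_k}{b\,w_k}-\ind\{A_k\ge1\}\Big)\Big\},\qquad 0\le\tau\le1 .
\]
These scores are noisy if the contaminants are spread over many bins of small reference probability. In that case it is better to count the points that fall in such bins. This is done by the \emph{rarity scores}
\[
g^{\mathrm{rare}}_v(k)=\min\Big\{1,\ \sqrt{\frac{t}{m(D+t)w_k}},\ \frac v{w_k}\Big\},\qquad v\ge0 .
\]
Let $\mathcal G$ be the union of these three one-parameter families. All scores take values in $[-1,1]$.

\subsection{Clipped Density Ratio Test}\label{sec:test}

\begin{definition}[Clipped Density Ratio Test]
Let
\[
T=\sup_{g\in\mathcal G}\Big\{\Big|\sum_{i\le\ell}\big(g(Y_i)-g(Y_i')\big)\Big|-\frac14\sum_{i\le\ell}\big(g(Y_i)^2+g(Y_i')^2\big)\Big\}.
\]
For each of the $2^\ell$ subsets of $\{1,\dots,\ell\}$, recompute this statistic after exchanging $Y_i$ and $Y_i'$ for $i$ in the subset. The test rejects $H_0$ if the fraction of recomputed values that are at least $T$ does not exceed $\alpha$.
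\end{definition}

The detection boundary of this test is
\begin{equation}\label{eq:rate}
\rho^*(\theta)=\frac tm+\min\left\{\frac{\sqrt{tD}}m,\ \ \theta\sqrt{\frac{tD}{m\,n^1}}+\psi(\theta)\right\},
\end{equation}
where
\[
\psi(\theta)=\min\left\{\Big(\frac{t^2\theta D}{m^2n^1}\Big)^{1/3},\ \Big(\frac{t^3\theta^2DM}{m^3(n^1)^2}\Big)^{1/4},\ \theta\sqrt{\frac{tM}{m\,n^1}}\right\}.
\]

\begin{theorem}\label{thm:upper}
The Clipped Density Ratio Test has level $\alpha$. There is an absolute constant $C$ such that its power is at least $1-\alpha$ for all $f^0,f^1$ and all admissible $\theta$ satisfying
\[
\theta^2\sigma^2(\theta)\ge C\rho^*(\theta).
\]
\end{theorem}

The terms of \eqref{eq:rate} can be read as follows. The first is the oracle boundary. The term $\sqrt{tD}/m$ is what can be achieved without labeled contaminants. The term $\theta\sqrt{tD/(mn^1)}$ is the cost of learning $q$ when the reference is nearly uniform. Finally, $\psi$ is the cost of contaminants that hide in a few of many bins with small reference probability.

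The last cost can dominate. For instance, fix $\alpha$ and take $K=n$, $n^0=n^2$, $n^1\asymp\sqrt n$ and $\theta=n^{-1/2}$. The four terms are then of order $n^{-1}$, $n^{-1/2}$, $n^{-3/4}$ and $n^{-2/3}$, so that $\rho^*\asymp n^{-2/3}$.

\subsection{Detection rate}\label{sec:rate}

Theorem \ref{thm:upper} depends on $(p,q)$ only through the signal. Like \eqref{eq:old}, our next result also takes into account the number of bins in which labeled contaminants are scarce.

\begin{theorem}\label{thm:rich}
There are absolute constants $C_*,C$ with the following property. Let $K^1$ be the number of bins with $0<q_k<C_*u/n^1$. The Clipped Density Ratio Test has power at least $1-\alpha$ for all admissible $\theta$ such that
\[
\sigma^2(\theta)\ge\frac{CuD}{n^1}\qquad\text{and}\qquad
\theta\ge C\left(\sqrt{\frac{t}{m\,\sigma^2(\theta)}}+\frac{uK^1}{n^1\sigma^2(\theta)}\right).
\]
\end{theorem}

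To compare with \eqref{eq:old} on the same scale, consider the thresholded chi-square signal
\[
\overline\sigma^2=\sum_{k\le K}\frac{(q_k-p_k)^2}{p_k+t/m}.
\]

\begin{corollary}\label{cor:free}
There is an absolute constant $C$ such that, if $\overline\sigma^2\wedge\min_kq_k\ge CuK/n^1$, then the Clipped Density Ratio Test has power at least $1-\alpha$ for all admissible
\[
\theta\ge C\sqrt{\frac{t}{(n\wedge n^0)\,\overline\sigma^2}}.
\]
\end{corollary}

\paragraph{Comparison with the Estimated Density Ratio Test} In Corollary \ref{cor:free}, the factor $uK$ of \eqref{eq:old} is replaced by $t$, and the terms in $\widehat K^0$ are absent. If all $p_k\ge t/m$, Lemma \ref{lem:oracle} shows that this rate is optimal for each pair $(p,q)$. If $p_k=0$ for some $k$, the corollary gives the fast rate $t/(mq_k)$.

The condition on $\min_kq_k$ holds when all $q_k$ exceed a multiple of $\sqrt{u/n^1}$, which is the population version of $\widehat K^1=0$. The condition on the signal has no counterpart in the statement of \eqref{eq:old}. However, the proof in \cite{GBC} divides by $(1-(u/n^1)^{1/4})\widehat\sigma^2-(u/n^1)^{1/4}$ and needs this quantity to be positive, which is a stronger requirement in that regime. One difference remains: \eqref{eq:old} involves an empirical signal, whereas our results involve population signals.

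\subsection{Optimality}\label{sec:lower}

\paragraph{A matching lower bound} The next theorem applies to all tests, including those that are randomized or that know $\theta$. The minimum with $\theta$ appears because $\theta^2\sigma^2(\theta)$ never exceeds $2\theta$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $1/M\le\theta\le1/2$. For every test of level $\alpha$, there exist $f^0,f^1$ such that
\[
\theta^2\sigma^2(\theta)\ge c\,\big(\theta\wedge\rho^*(\theta)\big)
\]
and the power at $(f^0,f^1,\theta)$ is less than $1-\alpha$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} show how many labeled contaminants are needed to reach the oracle boundary uniformly over $(p,q)$. Solving $\rho^*(\theta)\lesssim t/m$ with $n^1\le M$, we find that either $D\lesssim t$ or
\[
n^1\gtrsim\min\Big\{\frac{\theta Dm}t,\ \theta\sqrt{\frac{Dnn^0}t},\ \frac{\theta^2nn^0}t\Big\}.
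\]

\paragraph{Removing the floor} Bins with probability below $1/M$ are hard to distinguish from empty bins. Counting them fully in the signal has a cost, which we determine when contamination is rare. Let
\[
\gamma_0=\sqrt{\frac{tD}{n\,n^0}}.
\]

\begin{theorem}\label{thm:hell}
There are absolute constants $c,C>0$ such that the following holds when $1/M\le\theta\le1/2$ and $\theta^2D\le tM/m$ (which is implied by $\theta\le K^{-1/2}$). The Clipped Density Ratio Test has power at least $1-\alpha$ if
\[
\theta^2\sigma_0^2(\theta)\ge C\big(\rho^*(\theta)+\gamma_0\big).
\]
Conversely, every test of level $\alpha$ has power less than $1-\alpha$ at some $(f^0,f^1,\theta)$ with $\theta^2\sigma_0^2(\theta)\ge c\,\big(\theta\wedge(\rho^*(\theta)+\gamma_0)\big)$.
\end{theorem}

\section{Conclusions}

For $1/M\le\theta\le1/2$, $n^1\le M$ and $\alpha\le1/10$, the boundary \eqref{eq:rate} gives the difficulty of supervised contamination detection on a fixed partition, up to absolute constants. A single test attains it for all these values of $\theta$. We have not determined the boundary for the unfloored signal when $\theta^2D>tM/m$, nor the gain from having $n^1>M$. We have also made no attempt to optimize constants, to choose the partition, or to evaluate the test on data.

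\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Under $H_0$, the exchanges form a group that preserves the law of the held-out pairs given the scores. The test is thus a randomization test, and has level $\alpha$.

\paragraph{Notation} Let $P$ and $R$ be the bin distributions of the large and small samples. Consider a guide with distribution $G$ and Poisson mean $b$, and note that $b\le M'$. Then $R-P=\pm d$, with the same sign in all bins, where
\[
d=\vartheta(G-P),\qquad 0<\vartheta\le1 .
\]
Indeed, for $G=R$ we take $\vartheta=1$. For $G=q$ we take $\vartheta=\theta$ if $n\le n^0$, and $\vartheta=\theta/(1-\theta)\le2\theta$ otherwise. We often omit the bin index $k$. Define $\bP=P+1/M'$, $\bD=D+t$, and
\[
\rho=\sum_k\frac{d^2}{\bP+|d|},\qquad
\Phi(\lambda)=\lambda\sum_k\min\Big\{1,\frac{\vartheta G}{\bP+\lambda}\Big\}\quad(\lambda>0).
\]
Since $|d|=\theta|q-p|$ and $P+|d|\asymp P+R\asymp p+\theta q$, we have $\rho\asymp\theta^2\sigma^2(\theta)$. Moreover $\rho\le2\vartheta$, the function $\Phi$ is nondecreasing, and $\Phi(\lambda)\le\lambda\vartheta M$. The quality of a score is measured by
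\[
\cE(g)=\sum_kF_k(g(k)),\qquad F_k(z)=d_kz-\nu_kz^2,\qquad \nu=P+|d|/2\ge(P+R)/2 .
\]

Each elementary deviation bound below fails with probability at most $\alpha^3$. We say that a statement holds \emph{with high probability} (w.h.p.) if it follows from such bounds. Each proof uses fewer than $100$ of them, so the total failure probability is at most $\alpha$.

We treat the $A_k$ and $N_k$ as independent Poisson variables. This is exact unless one of these two subsamples runs out of points, which has probability at most $2e^{-b/3}$. We will check that this is below $\alpha^3$.

The power bound follows from three lemmas, proved in the following subsections.

\begin{lemma}\label{lem:score}
Condition on the subsamples that define $\mathcal G$. If some $g\in\mathcal G$ satisfies $\cE(g)\ge Ct/m$, then the test rejects w.h.p.
\end{lemma}

\begin{lemma}\label{lem:rare}
Let $\lambda>0$ and $\bl=\lambda+1/M'$. Either the test rejects w.h.p., or
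\[
\Phi(\lambda)\lesssim \frac tm+\vartheta\bD\lambda+\lambda\sqrt{\frac{t\bD}{m\bl}} .
\]
\end{lemma}

\begin{lemma}\label{lem:ratio}
There is an absolute constant $c_1\in(0,1)$ such that, for each $0<s\le c_1$, with $\tau=s\vartheta$ and $\lambda=\tau/b$, w.h.p.
\[
\cE(g_\tau)\ge s\Big[c\rho-C\Big(\frac{\vartheta t}b+\vartheta D\lambda+\Phi(\lambda)\Big)\Big]-\frac{Ct}M .
\]
\end{lemma}

\paragraph{Conclusion} Fix $\lambda>0$ and apply Lemma \ref{lem:ratio} with $s=c_1\wedge(b\lambda/\vartheta)$. Bound the resulting value of $\Phi$ by $\Phi(\lambda)$, and then use Lemma \ref{lem:rare} and $\Phi(\lambda)\le\lambda\vartheta M$. By Lemma \ref{lem:score}, the test rejects w.h.p.\ if
\begin{equation}\label{eq:master}
\rho\ge C\left[\frac tm+\frac{\vartheta t}b+\frac{\vartheta t}{mb\lambda}+\vartheta\bD\lambda+\min\Big\{\sqrt{\frac{t\bD\lambda}m},\ \lambda\sqrt{\frac{t\bD M}m},\ \lambda\vartheta M\Big\}\right].
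\end{equation}
Since $\rho\le2\vartheta$, this condition forces $b\ge Ct/2$, which justifies the Poisson model.

For the guide $G=R$, take $\lambda=\sqrt{t/\bD}/m\le1/m$. The bracket in \eqref{eq:master} is then $\lesssim(t+\sqrt{tD})/m$. This proves the theorem if $D\le t$, or if the minimum in \eqref{eq:rate} equals $\sqrt{tD}/m$.

Otherwise $\bD\le2D$, and we use the guide $G=q$. Balancing $\vartheta t/(mb\lambda)$ against $\vartheta\bD\lambda$ gives a value of order $\theta\sqrt{tD/(mn^1)}$, at some $\lambda_1$. Balancing it against the three entries of the minimum gives the three entries of $\psi$, up to constants. Let $\lambda_2$ correspond to the smallest one. With $\lambda=\lambda_1\wedge\lambda_2$, the bracket is $\lesssim\rho^*+\theta t/n^1$.

It remains to remove $\theta t/n^1$. With $a_1=\theta t/n^1$ and $a_2=\sqrt{tD}/m$, the entries of $\psi$ are $a_1^{1/3}a_2^{2/3}$, $\sqrt{a_1a_2}\,(M/m)^{1/4}$ and $\sqrt{a_1\theta M/m}$. Hence
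\begin{equation}\label{eq:psi}
\psi\ge\min\big\{\theta t/n^1,\ \sqrt{tD}/m,\ \theta\big\}.
\end{equation}
In the present case $\psi<\sqrt{tD}/m$. Also $\psi<\theta$, because $C\psi\le\theta^2\sigma^2(\theta)\le2\theta$. Thus $\theta t/n^1\le\psi$, and the theorem follows.\qed

\subsubsection{Concentration results on the counts and weights}

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $a$ and with total variance $v$, is at most $\sqrt{2vz}+az$ in absolute value with probability at least $1-2e^{-z}$. The same holds for $\sum a_k(N_k-y_k)$ with independent $N_k\sim\Poi(y_k)$, $a=\max|a_k|$ and $v=\sum a_k^2y_k$. We also use $\Prob(\Poi(y)\le y/2)\le e^{-y/8}$.

\begin{lemma}\label{lem:poisson}
Let $N\sim\Poi(y)$, let $W>0$ with $W\ge y$, and set $h_W(N)=\min\{|N-y|,(N-y)^2/W\}$. There are absolute constants $c,C$ and $c_0\in(0,1/2]$ such that
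\[
\text{(i)}\quad\E e^{c\,h_W(N)}\le e^{Cy/(1+W)},\qquad\qquad\text{(ii)}\quad\E e^{-\min\{N,1\vee y\}}\le e^{-c_0y}.
\]
\end{lemma}

\begin{proof}
(i) Write $h=h_W(N)$ and use $\E e^{ch}\le1+c\E[he^{ch}]$. If $y\le1$, then $h\le N+1$ and $h\lesssim(|N-y|+(N-y)^2)/(1+W)$. The claim follows by summing over the values of $N$, since $\Prob(N=j)\le y/j!$ for $j\ge1$. If $y>1$, Bernstein's inequality gives $h$ an exponential tail, so $\E e^{2ch}\le C$. By Cauchy--Schwarz and $\E(N-y)^4\le4y^2$, we get $\E[he^{ch}]\lesssim y/W$.

(ii) If $y\le1$, the expectation equals $1-(1-e^{-1})(1-e^{-y})$. If $y>1$, it is at most $1-(1-e^{-y/8})(1-e^{-y/2})$. This function is continuous, less than $1$, and at most $2e^{-y/8}$.
\end{proof}

Let $x=M'P$, so that $M'\bP=1+x$ and $\sum_k(x\wedge1)\le D$. We call a bin \emph{good} if $w\ge\bP/100$, and \emph{bad} otherwise. A bad bin has $x>99$ and $A\le x/2$, so
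\begin{equation}\label{eq:bad}
\Prob(\text{bad})\le e^{-x/8}\,\ind\{x>99\}.
\end{equation}
Let $\zeta=P/w-\ind\{A\ge1\}$. Since $\E[x/(A+1)]=1-e^{-x}$, we have $\E\zeta=0$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] Let $z_k\ge\bP_k$ and $0\le a_k\le z_k$ be deterministic. Then w.h.p.\ $\sum a\ind\{w>8z\}\le\frac14\sum a+Ct/M$. If $a\le\bP$, the same bound holds for $\sum a\bad$.
\item[(b)] W.h.p., $\sum P/w\lesssim\bD$.
\item[(c)] W.h.p., $\sum\bP\zeta^2\good\lesssim\bD/M$. Moreover, $\E\exp(c(1+x)\zeta^2\good)\le C$ in each bin.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we bound an exponential moment bin by bin, and apply Markov's inequality to the product.

(a) Since $M'z\ge1+x$, we have $\Prob(w>8z)\le\Prob(A>7M'z)\le e^{(e-1)x-7M'z}\le e^{-5M'z}$. With \eqref{eq:bad}, this shows that each of the two events $\Omega$ in the statement has probability at most $\frac14e^{-M'a/16}$. Hence $\E\exp(M'a\ind_\Omega/16)\le1+M'a/64$.

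(b) We have $P/w\le100(x\wedge1)+x\bad$, and $\E\exp(x\bad/8)\le1+\ind\{x>99\}$.

(c) On a good bin, $|\zeta|\le100\min\{1,(|A-x|+1)/(1+x)\}$. For $x>1/2$, this gives
\[
(1+x)\zeta^2\good\lesssim(x\wedge1)+h_{1+x}(A).
\]
The same bound holds for $x\le1/2$, because $\zeta=x$ if $A=0$, and $h_{1+x}(A)\ge1/6$ otherwise. Both claims now follow from Lemma \ref{lem:poisson}(i).
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:score}}

\paragraph{Bound on the critical value} Fix all the data. Let $\varepsilon_i$ be independent uniform signs, and set
\[
S(g)=\sum_i\varepsilon_i\big(g(Y_i)-g(Y_i')\big),\qquad V(g)=\sum_i\big(g(Y_i)^2+g(Y_i')^2\big).
\]
Along each of the three families, $g(k)$ starts at $0$, keeps its sign, and is nondecreasing in absolute value. For numbers of the same sign, $(a-a')^2\le|a^2-a'^2|$. Within a family, $S$ therefore has sub-Gaussian increments for the distance $|V(g)-V(g')|^{1/2}$. For this distance, the set $\{V\le v\}$ has covering numbers $\mathcal N(r)\le1+v/r^2$.

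Dudley's inequality \cite[Theorem 8.1.6]{Ver} states that the oscillation of such a process is $\lesssim\int_0^{\mathrm{diam}}\sqrt{\log\mathcal N(r)}\,dr+z\,\mathrm{diam}$, with probability at least $1-2e^{-z^2}$. Here it gives $\sup_{V\le v}|S|\lesssim(1+z)\sqrt v$. Apply this to each family, with $v=2^jt$ and $z^2=3t+j$ for all $j\ge0$. With probability at least $1-10\alpha^3\ge1-\alpha$,
\[
\sup_{g\in\mathcal G}\big(|S(g)|-V(g)/4\big)\le Ct\vee\sup_{j\ge1}\Big(C\sqrt{2^jt(t+j)}-2^jt/8\Big)\le C't .
\]
Thus the test rejects whenever $T>C't$.

\paragraph{Bound on the statistic} Since $\cE(g)\le2$, the assumption implies $m\ge2$, so $\ell\ge m/3$. Let $v=\sum(P+R)g^2$. With the appropriate sign, the independent variables
\[
\pm\big(g(Y_i)-g(Y_i')\big)-\tfrac14\big(g(Y_i)^2+g(Y_i')^2\big)
\]
have mean at least $\cE(g)+v/4$. They are bounded by $3$ and have variance $\lesssim v$. By Bernstein's inequality, w.h.p.
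\[
T\ge\ell\cE(g)+\ell v/4-C\sqrt{\ell vt}-Ct\ge\ell\cE(g)-C''t .
\]
This exceeds $C't$ if the constant in the lemma is large enough.\qed

\subsubsection{Proof of Lemma \ref{lem:rare}}

Let $\kappa=1\wedge\sqrt{t/(m\bD\,\bl)}$ and $g=g^{\mathrm{rare}}_{\kappa\bl}$. Then
\[
\kappa\min\{1,\bl/w\}\le g\le\kappa\bl/w\qquad\text{and}\qquad g^2\le t/(m\bD w).
\]
Set $z=P+\bl$ and $a=\bl\min\{1,\vartheta G/z\}$, so that $\sum a=(\bl/\lambda)\Phi(\lambda)$. If $w\le8z$, then $\vartheta Gg\ge\kappa a/8$. Using $|d|\le\vartheta(G+P)$, $0\le g\le1$ and Lemma \ref{lem:weights}(a,b), we find that w.h.p.
\[
\cE(g)\ge\frac\vartheta2\sum Gg-\frac{3\vartheta}2\sum Pg-\sum Pg^2\ge\kappa\Big(c\sum a-C\vartheta\bD\,\bl\Big)-\frac{Ct}m .
\]
Now $\kappa\big(t/m+\sqrt{t\bD\,\bl/m}\big)\ge t/m$. By Lemma \ref{lem:score}, the test rejects w.h.p.\ unless
\[
\sum a\lesssim t/m+\vartheta\bD\,\bl+\sqrt{t\bD\,\bl/m}.
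\]
Multiplying by $\lambda/\bl\le1$ gives the result.\qed

\subsubsection{Proof of Lemma \ref{lem:ratio}}

Let $\Lambda=256/c_0$. We call a bin \emph{ordinary} if $|d|\le\Lambda\bP$, and \emph{dominant} otherwise. Let $I$ be the set of ordinary bins, and let $\rho_I=\sum_Id^2/\bP$. Since $d\ge-P$, dominant bins have $d>0$, and
\begin{equation}\label{eq:split}
\rho\le\rho_I+\sum_{k\notin I}d .
\end{equation}
The constants below do not depend on $c_1$, which is chosen small enough and at most $1/(2\Lambda)$. We write $g=g_\tau$, $F=F_k(g(k))$ and $y=bG$, so that $\lambda y=s\vartheta G$.

\paragraph{Ordinary bins} Here $\nu\lesssim\bP$ and $\vartheta G\le(1+\Lambda)\bP$, so $W:=\bP/\lambda\ge y$. Set $h=h_W(N)$ and $\pi=\lambda y/(1+W)$. We have $g=\min\{1,U\}$, where
\[
U=\frac{sd}w+\xi+\tau\zeta\ge-1,\qquad\xi=\frac{\lambda(N-y)}w .
\]
Let $H(z)=\min\{z^2,|z|\}$. Since $2\nu\ge|d|$, considering the cases $U\le1$ and $U>1$ gives
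\begin{equation}\label{eq:huber}
F\ge dU-2\nu H(U).
\end{equation}
The function $H$ increases with $|z|$ and satisfies $H(az)\le a^2H(z)$ for $a\ge1$. Moreover, $\bP H(\lambda(N-y)/\bP)=\lambda h$. It follows that
\begin{equation}\label{eq:HU}
\bP H(U)\lesssim\Big(1\vee\frac{\bP}w\Big)^2\Big(\frac{s^2d^2}{\bP}+\lambda h\Big)+\tau^2\bP\zeta^2 .
\end{equation}

\emph{Good bins.} Lemma \ref{lem:weights}(a), with $z=\bP$ and $a=d^2/(\Lambda^2\bP)$, shows that w.h.p.
\[
\sum_I\frac{d^2}w\good\ge\frac{\rho_I}{16}-\frac{Ct}M .
\]
By Lemma \ref{lem:weights}(c), the independent variables $\zeta\good-\E[\zeta\good]$ are sub-Gaussian with variance proxy $C/(1+x)$. Hence, w.h.p.,
\[
\sum_Id\,\zeta\good\ge\sum_Id\,\E[\zeta\good]-C\sqrt{t\rho_I/M}.
\]
Combining these bounds with \eqref{eq:huber}, \eqref{eq:HU}, Lemma \ref{lem:weights}(c) and $\tau\le s\le1$, we obtain
\begin{equation}\label{eq:goodsum}
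\sum_IF\good\ge\Big(\frac s{32}-Cs^2\Big)\rho_I+\tau\sum_Id\,\E[\zeta\good]+\sum_Id\,\xi\good-C\sum_I\lambda h-C\frac{\tau^2D+t}M .
\end{equation}

\emph{Bad bins.} Only bins with $x>99$ matter. Let $Z=F\bad$. Then $|Z|\lesssim\bP|g|\bad$ and $g^2\le1\wedge H(U)$. Since $\E[\xi\mid A]=0$, inequality \eqref{eq:huber} gives
\[
\E Z\ge\tau d\,\E[\zeta\bad]-C\,\E[\bP H(U)\bad].
\]
Let $\beta=c_2M'$, where the absolute constant $c_2$ is such that $\beta|Z|\le x/32$. From $e^{-z}\le1-z+z^2e^{|z|}$, we get
\[
\log\E e^{-\beta Z}\le-\beta\tau d\,\E[\zeta\bad]+C\beta\,xe^{x/32}\,\E[\bP H(U)\bad].
\]
In \eqref{eq:HU}, both $\bP/w$ and $|\zeta|$ are at most $1+x$. The variable $h$ is independent of $A$, and $\lambda\E h\lesssim\pi$ by Lemma \ref{lem:poisson}(i). By \eqref{eq:bad}, and because $x^4e^{x/32-x/8}$ is bounded, the last term of the display is at most
\[
C\beta\big(s^2d^2/\bP+\pi+\tau^2(x\wedge1)/M\big).
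\]
Markov's inequality now shows that w.h.p.
\begin{equation}\label{eq:badsum}
\sum_IF\bad\ge\tau\sum_Id\,\E[\zeta\bad]-Cs^2\rho_I-C\sum_I\pi-C\frac{\tau^2D+t}M .
\end{equation}

We add \eqref{eq:goodsum} and \eqref{eq:badsum}. The expectations cancel because $\E\zeta=0$. For $c_1$ small enough, we find
\begin{equation}\label{eq:ordinary}
\sum_IF\ge\frac{s\rho_I}{64}-\Big|\sum_Id\,\xi\good\Big|-C\sum_I(\lambda h+\pi)-C\frac{\tau^2D+t}M .
\end{equation}

\paragraph{Dominant bins} Here $\nu\le3d/4$ and $d\le\vartheta G\le2d$. In particular,
\begin{equation}\label{eq:ly}
sd\le\lambda y\le d/\Lambda .
\end{equation}
If $g\ge0$, then $F\ge dg/4$. If $g<0$, then $F\ge-2\tau d$ and $\lambda N/w<\tau$. In both cases,
\[
F\ge\frac d4\min\Big\{1,\frac{\lambda N}w\Big\}-3sd .
\]
Let $I'$ be any deterministic set of dominant bins on which $d\ge\Lambda\lambda$, and let $I'_w=\{k\in I':w\le8d/\Lambda\}$. On $I'_w$, inequality \eqref{eq:ly} gives
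\[
d\min\{1,\lambda N/w\}\ge\frac{\Lambda\lambda}8\min\{N,1\vee y\}.
\]
By Lemma \ref{lem:weights}(a) with $a=z=d/\Lambda$, we have $\sum_{I'_w}d\ge\frac34\sum_{I'}d-Ct/M$ w.h.p. Suppose that
\begin{equation}\label{eq:delta}
\sum_{I'_w}\min\{N,1\vee y\}\ge c_0\sum_{I'_w}y-\delta
\end{equation}
for some $\delta\ge0$. Using \eqref{eq:ly} and $\Lambda c_0=256$, we obtain
\begin{equation}\label{eq:dominant}
\sum_{k\notin I}F\ge s\sum_{k\notin I}d-4s\sum_{k\notin I\cup I'}d-C\lambda\delta-\frac{Ct}M .
\end{equation}

\paragraph{Fluctuations of the guide} We condition on the weights, and recall that $\lambda=s\vartheta/b$. On good ordinary bins, $|d|/w\lesssim1$ and $y\lesssim b\bP/\vartheta$. By Bernstein's inequality, w.h.p.
\[
\Big|\sum_Id\,\xi\good\Big|\le C\lambda\sqrt{tb\rho_I/\vartheta}+C\lambda t\le\frac{s\rho_I}{128}+C's\frac{\vartheta t}b .
\]
By Lemma \ref{lem:poisson}(i), w.h.p.\ $\sum_I\lambda h\lesssim\sum_I\pi+\lambda t$. Moreover,
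\[
\sum_I\pi=s\lambda\sum_I\frac{\vartheta G}{\bP+\lambda}\lesssim s\Phi(\lambda)\qquad\text{and}\qquad\frac{\tau^2D}M\le s\vartheta D\lambda .
\]
Let $I'$ consist of all dominant bins with $d\ge\Lambda\lambda$. By Lemma \ref{lem:poisson}(ii), inequality \eqref{eq:delta} holds w.h.p.\ with $\delta=3t$. The other dominant bins satisfy $\bP<\lambda$ and $d\le\min\{\Lambda\lambda,\vartheta G\}$, so $\sum_{k\notin I\cup I'}d\lesssim\Phi(\lambda)$. The lemma follows from \eqref{eq:split}, \eqref{eq:ordinary} and \eqref{eq:dominant}.\qed

\subsection{Proofs of Theorem \ref{thm:rich} and Corollary \ref{cor:free}}

\subsubsection{Proof of Theorem \ref{thm:rich}}

We use the guide $G=q$ and $s=c_1$, and we bound the error terms in \eqref{eq:ordinary} and \eqref{eq:dominant} differently. Bins with $q=0$ are ordinary and have $\xi=h=\pi=0$. Among the remaining bins, we call \emph{poor} the $K^1$ bins of the statement, and \emph{rich} the others.

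There is at least one rich bin. Otherwise we would have $K^1C_*u/n^1\ge1$, and the assumption on $\theta$ would contradict $\theta\sigma^2(\theta)\le2$ for $C$ large. Hence $b\ge C_*u/4$, which justifies the Poisson model. By Bernstein's inequality and a union bound, w.h.p.\ $|N-y|\lesssim\sqrt{uy}+u$ in all bins.

In a poor bin, $N+y\lesssim C_*u$. If the bin is ordinary, then $|d\xi|\good+\lambda h+\pi\lesssim\lambda(N+y)$. If it is dominant, then $sd\le\lambda y$. The poor bins therefore contribute $\lesssim C_*\vartheta uK^1/b$ to the error terms.

In a rich bin, for $C_*$ large, we have $y\ge1$, $|N-y|\lesssim\sqrt{uy}$ and $N\ge y/2$. By \eqref{eq:ly}, we may take for $I'$ the set of rich dominant bins, and \eqref{eq:delta} holds with $\delta=0$. Let $\Gamma$ be the sum of $\lambda^2uy/\bP$ over the rich ordinary bins. By Cauchy--Schwarz, these bins contribute $\lesssim\sqrt{\rho_I\Gamma}+\Gamma$ to the error terms. If $G>2P$ in such a bin, then $uG/b\le4G^2/C_*\le16(G-P)^2/C_*$. Since $\sum P/\bP\le D$, it follows that
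\[
\Gamma\lesssim\frac{\vartheta^2uD}b+\frac{\rho_I}{C_*}.
\]
For a sufficiently large absolute constant $C_*$, we conclude that w.h.p.
\[
\cE(g_\tau)\ge c\rho-C\Big(\frac{\vartheta^2uD}b+\frac{\vartheta uK^1}b+\frac tM\Big).
\]
Under the assumptions of the theorem, Lemma \ref{lem:score} applies.\qed

\subsubsection{Proof of Corollary \ref{cor:free}}

We have $K^1=0$. Let $L\ge2$ be an absolute constant. If $\theta q_k\le L(p_k+t/m)$ for all $k$, then $\sigma^2(\theta)\ge\overline\sigma^2/(1+L)$. If this fails for some $k$, then $\sigma^2(\theta)\ge q_k/(8\theta)\ge q_k/8$ and $\theta^2\sigma^2(\theta)\ge Lt/(8m)$. Choosing first $L$ and then $C$ large enough, we can apply Theorem \ref{thm:rich} in both cases.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{Reduction to a divergence bound}

We use densities that are constant on each bin, so the bin counts are sufficient statistics. We parametrize alternatives by $q$ and by the law $P$ of the large sample, subject to $\theta q\le P$. Thus $p=P$ if $n\le n^0$, and $p=(P-\theta q)/(1-\theta)$ otherwise. The small sample has law $R=P+\vartheta'(q-P)$, where $\vartheta'\in\{\theta,-\theta/(1-\theta)\}$. Since $|q-P|\le|q-p|$ and $p+\theta q\le3P$,
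\begin{equation}\label{eq:signal}
\sigma^2(\theta)\ge\frac13\sum\frac{(q-P)^2}{P+1/M},\qquad\sigma_0^2(\theta)\ge\frac13\sum\frac{(q-P)^2}P .
\end{equation}

Given a prior on $(P,q)$, let $\Prob_1$ be the resulting law of the data. Let $\Prob_0$ be the law obtained by drawing the small sample from $P$ instead of $R$. It is a mixture of null distributions. Let $\mathcal K$ be the Kullback--Leibler divergence of $\Prob_1$ from $\Prob_0$, computed when the three sample sizes are independent Poisson variables with means $M,m,n^1$.

\begin{lemma}\label{lem:reduction}
If $\mathcal K<t/56$, no test of level $\alpha$ has power at least $1-\alpha$ on a set of prior probability at least $1/2$.
\end{lemma}

\begin{proof}
Such a test would reject with probability at least $0.45$ under $\Prob_1$, and at most $\alpha$ under $\Prob_0$. By data processing, the divergence for fixed sample sizes would be at least $0.45t-\log2\ge t/7$. Now $\mathcal K$ is the average of the divergences given the sizes, and these are nondecreasing in the sizes. A Poisson variable with integer mean is at least its mean with probability at least $1/2$. Hence we would have $\mathcal K\ge t/56$.
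\end{proof}

Below, $\eta\le1/4$ is a small absolute constant, on which the implicit constants do not depend. We use two facts about Poisson laws. The divergence of $\Poi(a)$ from $\Poi(a')$ is at most $(a-a')^2/a'$. If $\varphi_a$ is the mass function of independent Poisson variables with means $(a_k)$, then
\begin{equation}\label{eq:inner}
\sum\frac{\varphi_a\varphi_{a'}}{\varphi_\mu}=\exp\Big(\sum_k\frac{(a_k-\mu_k)(a_k'-\mu_k)}{\mu_k}\Big).
\end{equation}

\subsubsection{The oracle term}

Let $x=\theta\wedge(t/m)\in[1/M,1/2]$ and $\Delta=\eta x/\theta$. On two bins, take $P=(x,1-x)$ and $q=(x+\Delta,1-x-\Delta)$. Then $\theta q\le P$, $\theta^2\sigma^2(\theta)\gtrsim\eta^2x$, and $\mathcal K\lesssim\eta^2mx\le\eta^2t$. This proves the lower bound $c(\theta\wedge t/m)$.

It now suffices to prove the lower bound $cr$, where
\[
r=\min\Big\{\theta,\ \frac{\sqrt{tD}}m,\ r_1\vee\psi\Big\},\qquad r_1=\theta\sqrt{\frac{tD}{mn^1}}.
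\]
We may assume that $r\ge10t/m$, and hence that $D\ge100t$.

\subsubsection{A block construction}

Suppose that $x$ and $\gamma$ satisfy
\begin{gather}
1/M\le x\le1/D,\qquad r\le\gamma\le\theta,\qquad mr^2x\le\gamma^2\le rDx,\label{eq:c1}\\
x=1/D\quad\text{or}\quad m\gamma^2\le tDx,\label{eq:c2}\\
\frac{mn^1r^2x}{\theta\gamma}\min\Big\{1,\frac r{\theta\gamma}\Big\}\le t.\label{eq:c3}
\end{gather}
We show in the next subsection that such numbers exist. Let $J_0=\gamma^2/(rx)\in[1,D]$, $J=\lceil J_0/8\rceil$ and $L=\lfloor D/(2J)\rfloor$. Then $J_0/8\le J\le J_0$, $L\ge2$, and $D/4\le JL\le D/2$. Define
\[
\Delta=\frac{\eta rx}{\theta\gamma},\qquad v=(x-\Delta/L)_+,\qquad\delta=Lv+\Delta-Lx=(\Delta-Lx)_+ .
\]

\paragraph{The prior} Form $J$ blocks of $L$ bins, and set $P=x$ on these bins. Independently in each block, choose one bin uniformly at random. Set $q=v+\Delta$ on this bin, and $q=v$ on the others. One further bin receives the remaining mass of $P$ and $q$.

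The blocks have $P$-mass $JLx\le1/2$. Their $q$-mass is $J\max\{Lx,\Delta\}\le1/2$, because $J\Delta\le\eta\gamma/\theta$. Moreover $\theta(v+\Delta)\le x/2+\eta x$, so $\theta q\le P$ everywhere. On each chosen bin, $q-P\ge\Delta/2$. By \eqref{eq:signal},
\[
\theta^2\sigma^2(\theta)\gtrsim J\theta^2\Delta^2/x\gtrsim\eta^2r .
\]

\paragraph{Divergence of one block} Let $\varphi_i$ be the law of the counts of $\mathbb X^1$ in the block when bin $i$ is chosen. Let $\omega_i=\varphi_i/\sum_j\varphi_j$ be the posterior probability of this choice. For $i\ne j$,
\[
\E(\omega_i-\omega_j)^2\le\frac2L\sum\big(\sqrt{\varphi_i}-\sqrt{\varphi_j}\big)^2=\frac4L\Big(1-e^{-n^1(\sqrt{v+\Delta}-\sqrt v)^2}\Big)\le\frac{4n^1\Delta^2}{L(v+\Delta)}.
\]
Since $\sum_i\omega_i^2=\frac1L+\frac1L\sum_{i<j}(\omega_i-\omega_j)^2$ and $v+\Delta\ge x\vee\Delta$, we get
\[
\E\sum_i\omega_i^2\le\frac1L+\frac{2n^1\Delta^2}{x\vee\Delta}.
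\]
The vectors $q-P$ for the choices $i$ and $j$ have inner product $\delta^2/L+\Delta^2(\ind\{i=j\}-1/L)$. Let $z=m\vartheta'^2\Delta^2/x$, which is at most $4\eta^2\le1$ by \eqref{eq:c1}. Condition on $\mathbb X^1$ and apply \eqref{eq:inner} to the small sample. The chi-square divergence $\chi^2$ of the block then satisfies
\[
1+\chi^2=\exp\Big(\frac{m\vartheta'^2\delta^2}{Lx}-\frac zL\Big)\Big(1+(e^z-1)\,\E\sum_i\omega_i^2\Big).
\]
The Kullback--Leibler divergence of the block is at most $\log(1+\chi^2)$, and $e^z-1\le z+z^2$.

\paragraph{Total divergence} The blocks are independent, and the last bin contributes at most $2m\vartheta'^2(J\delta)^2$. Using $JL\asymp D$, $Dx\le1$ and $Jz\lesssim\eta^2mr$, we find
\[
\mathcal K\lesssim\frac{m\theta^2(J\delta)^2}{Dx}+\frac{\eta^4m^2r^2}D+\eta^2mr\,\frac{n^1\Delta^2}{x\vee\Delta}.
\]
If $x=1/D$, then $J\Delta\le1/4\le JLx$, so $\delta=0$. Otherwise, the first term is at most $\eta^2m\gamma^2/(Dx)\le\eta^2t$ by \eqref{eq:c2}. The second term is at most $\eta^4t$. The third is at most $\eta^3t$ by \eqref{eq:c3}. For small $\eta$, Lemma \ref{lem:reduction} gives the lower bound $cr$.

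\subsubsection{Choice of the parameters}

Recall that $t/m\le r\le\theta\wedge(\sqrt{tD}/m)$ and $\gamma_0^2=tD/(mM)$.

\paragraph{Case 1: $r\le\psi$, $\theta r\le t/m$ and $r\ge\gamma_0$} Take $x=mr^2/(tD)$ and $\gamma=r$. Then $x\ge1/M$ because $r\ge\gamma_0$, and $x\le1/D$ because $r^2\le\theta r\le t/m$. The last two inequalities of \eqref{eq:c1} read $m^2r^2\le tD$ and $t\le mr$. The second option in \eqref{eq:c2} holds with equality. Condition \eqref{eq:c3} holds because $r$ is at most the first entry of $\psi$.

\paragraph{Case 2: $r\le\psi$, $\theta r\le t/m$ and $r<\gamma_0$} Take $x=1/M$ and $\gamma=\theta\wedge\gamma_0$. Then
\[
mr^2x\le r^2\le\gamma^2\le tDx/m\le rDx,
\]
which gives \eqref{eq:c1} and \eqref{eq:c2}. The last two entries of $\psi$ give $r^2\le t\theta\gamma M/(mn^1)$, and hence \eqref{eq:c3}.

\paragraph{Case 3: $r>\psi$ or $\theta r>t/m$} We first show that $r\le r_1$ and $n^1\vee\theta^2m\ge t$. If $r>\psi$, then $r\le r_1$ by definition, and \eqref{eq:psi} gives $\theta t/n^1<r\le\theta$. Otherwise $\theta^2m\ge\theta rm>t$, and $r^3\le\psi^3\le r_1^2t/(\theta m)<r_1^2r$.

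Take $x=1/D$ and $\gamma=\theta\wedge\sqrt r$. Then $mr^2x\le\min\{t\theta^2/n^1,t/m\}\le\theta^2$. Also $mr^2x\le r$, because $mr\le\sqrt{tD}\le D$. The rest of \eqref{eq:c1} and \eqref{eq:c2} is immediate. For both possible values of $\gamma$, the left side of \eqref{eq:c3} is at most $mn^1r^2/(\theta^2D)\le t$. This completes the proof of Theorem \ref{thm:lower}.\qed

\subsection{Proofs of Theorem \ref{thm:hell} and Lemma \ref{lem:oracle}}

\subsubsection{Proof of Theorem \ref{thm:hell}}

The assumption $\theta^2D\le tM/m$ is equivalent to $\theta D/M\le\gamma_0$.

\paragraph{Upper bound} Use the guide $G=q$. Bins with $P+|d|>1/M'$ contribute at most $2\rho$ to $\sum d^2/(P+|d|)\asymp\theta^2\sigma_0^2(\theta)$. Each of the other bins contributes at most $\vartheta G+\vartheta P$, and satisfies $\vartheta G\le1/M'$. Hence
\[
\theta^2\sigma_0^2(\theta)\lesssim\theta^2\sigma^2(\theta)+\Phi(1/M')+\theta D/M .
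\]
If Theorem \ref{thm:upper} does not apply and $C$ is large, then $\Phi(1/M')$ exceeds a large multiple of $t/m+\gamma_0$. At $\lambda=1/M'$, the bound in Lemma \ref{lem:rare} is $\lesssim t/m+\gamma_0$, so the test rejects w.h.p. This step uses only the Poisson subsample of the large sample, and the assumption forces $M\ge m\ge Ct$.

\paragraph{Lower bound} By Theorem \ref{thm:lower}, it suffices to prove the bound $cr$ for $r=\theta\wedge\gamma_0$, when $r\ge10t/m$. Then $\theta D/M\le r\le D/M$ and $D\ge20$. Let $x=\eta/M$ and $a=\eta r/D$, so that $\theta x\le a\le x$.

Form $J=\lfloor D/4\rfloor$ pairs of bins, and set $q=(a/\theta,a/\theta)$ on each. Independently for each pair, let $P$ equal $(x,x)$ or $(2x-a,a)$, with equal probabilities. A further bin receives the remaining mass, which is deterministic and at least $1/2$. Then $\theta q\le P$, and $|R-P|\le6a$ on the pairs. With probability at least $1/2$, at least half of the pairs are of the second kind. In that case \eqref{eq:signal} gives $\theta^2\sigma_0^2(\theta)\gtrsim Ja\gtrsim\eta r$.

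The sample $\mathbb X^1$ carries no information, since $q$ is deterministic. On one pair, let $\varphi_{P,R}$ be the law of the counts of the large and small samples, and let $\varphi_*=\varphi_{(x,x),(x,x)}$. The null mixture is at least $\varphi_*/2$. By convexity and \eqref{eq:inner}, the chi-square divergence of the pair is at most
\[
2\max_P\sum\frac{(\varphi_{P,R}-\varphi_{P,P})^2}{\varphi_*}=2\max_Pe^{M\|P-(x,x)\|^2/x}\Big(e^{\|v_1\|^2}-2e^{\langle v_1,v_0\rangle}+e^{\|v_0\|^2}\Big),
\]
where $v_0=\sqrt{m/x}\,(P-(x,x))$ and $v_1=\sqrt{m/x}\,(R-(x,x))$. The first exponent and both vectors are bounded by absolute constants. The bracket is a mixed second difference of the smooth function $e^{\langle\cdot,\cdot\rangle}$, so it is $\lesssim\|v_1-v_0\|^2\lesssim ma^2/x$. Adding the pairs and the last bin, we find
\[
\mathcal K\lesssim Jma^2/x+m(Ja)^2\lesssim\eta r^2mM/D\le\eta t .
\]
Lemma \ref{lem:reduction} concludes the proof.\qed

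\subsubsection{Proof of Lemma \ref{lem:oracle}}

Compare the alternative with the null distribution under which the large and small samples both have law $P$. The two differ only in $m$ observations. Let $a=\sum\sqrt{P_kR_k}$, and note that $a\ge\sqrt{1-\theta}\ge1/\sqrt2$. By Le Cam's inequality, the two error probabilities sum to at least $a^{2m}/2$. Thus $2m\log(1/a)\ge t-\log4\gtrsim t$. Finally, $\log(1/a)\lesssim1-a\asymp\theta^2\sigma_0^2(\theta)$.\qed

\end{document}
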